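\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{\textbf{Bit-Depth versus Measurement-Rate:\\ A Corrected Oracle Bound with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A \emph{compressive sensing} (CS) system with a fixed bit-budget must trade the number of measurements against their precision. The main theorem of Laska and Baraniuk describes this tradeoff by an upper bound on the error of oracle-assisted reconstruction. We show that the theorem is false as stated: it fails for a $3\times4$ matrix, and by an unbounded factor for larger ones. We then correct two quantities in the bound and prove the corrected inequality in a few lines, using one orthogonal projection and no eigenvalue estimates. The result applies to every system allowed by the original theorem, and it reduces to the original inequality under the assumptions used in the original proof. Neither correction can be omitted. For Gaussian noise and a dithered quantizer, the bound holds with no correlation term.
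\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantized \emph{compressive sensing} (CS) system observes a $K$-sparse signal $\bs x\in\mathbb{R}^N$, corrupted by signal noise $\bs n$, through
\begin{equation}
\bs y=\Phi(\bs x+\bs n),\qquad \bs q=\Q_B(\bs y).
\end{equation}
Here $\Phi$ is an $M\times N$ matrix and $\Q_B$ rounds each entry to one of $2^B$ levels. When the budget $\mathfrak{B}=MB$ is fixed, a finer quantizer leaves fewer measurements, and each of them carries more of the noise.

Laska and Baraniuk~\cite{LB} argued that the best choice of $B$ therefore depends on the input signal-to-noise ratio (SNR). Their Theorem~1 concerns the model of Section~\ref{sec:model} and an optimal scalar quantizer with $B>1$.\footnote{All references to~\cite{LB} are to the arXiv text of October 2011.} It asserts that least squares on the true support satisfies
\begin{equation}
\label{eq:LB}
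\E\|\bs x-\widehat{\bs x}\|_2^2\le
\frac{2K}{\mathfrak{B}(1-\delta)}\Big(K\sigma_{\bs x}^2B2^{-2B}+N\sigma_{\bs n}^2B\big(1+2^{-2B}\big)\Big)
+\frac{K}{1-\delta}\Big(\frac{\mathfrak{B}}{B}-1\Big)\mathfrak{S},
\end{equation}
where $\mathfrak{S}=\max_{i\ne j}|\E(q_iq_j)|$.

\emph{Inequality (\ref{eq:LB}) is false, so it cannot be proved as stated.} The main obstacle is that the decoder depends on the random support of $\bs x$. Errors can be perfectly correlated on each support and yet be uncorrelated on average over supports.

We make three contributions: \emph{i}) a short proof of (\ref{eq:LB}) with the distortion and the correlation both measured given the support; \emph{ii}) explicit versions of this bound, one of them under exactly the original hypotheses; and \emph{iii}) counterexamples to (\ref{eq:LB}) that also show both changes to be needed. The argument in~\cite{LB} passes through an eigenvalue bound for matrix products, the singular values of a pseudo-inverse, the covariance of $\Phi\bs x$, an identity for quantizer cross-correlations, and Gershgorin's theorem. The proof of our Theorem~\ref{thm:main} needs none of these. It rests on the fact that a rank-$K$ orthogonal projection is positive semidefinite with trace $K$.

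The form of the bound and the splitting of the error into quantization and noise come from~\cite{LB}, which builds on the white-noise analysis of Davenport et al.~\cite{DLTB}. Coluccia, Roumy and Magli~\cite{CRM} computed the oracle error exactly for a Gaussian matrix and correlated noise independent of that matrix; quantization error generally lacks this independence. Our first counterexample uses the classical fact that an optimal quantizer shrinks a Gaussian input, in the form given by Bussgang's identity~\cite{Bus}. Arildsen and Larsen~\cite{AL} studied this effect in CS, and Slawski and Li~\cite{SL} analyzed the bit-depth tradeoff for a different estimator. Dithering is a known remedy for quantizer bias in CS~\cite{XJ}, and the dithered quantizer we use is essentially that of Feng et al.~\cite{FIKKP}. We know of no earlier counterexample to (\ref{eq:LB}).

Section~\ref{sec:background} fixes the model. Section~\ref{sec:analysis} states the corrected bounds, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:disc} returns to the tradeoff. The upper bounds are proved in the appendices.

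\section{Background}
\label{sec:background}

\subsection{CS model}
\label{sec:model}

We work throughout in the model of~\cite{LB}. The support $\Omega$ of $\bs x$ is a uniformly random $K$-subset of $\{1,\dots,N\}$, and the nonzero entries are independent $\mathcal{N}(0,\sigma_{\bs x}^2)$ variables. The noise $\bs n$ is independent of $\bs x$, with mean zero and covariance $\sigma_{\bs n}^2\bs I_N$. The matrix $\Phi$ is fixed, with $M<N$ and $\Phi\Phi^T=\frac NM\bs I_M$. It has the \emph{restricted isometry property} (RIP) of order $K$ with constant $\delta<1$:
\[
(1-\delta)\|\bs v\|_2^2\le\|\Phi\bs v\|_2^2\le(1+\delta)\|\bs v\|_2^2
\quad\text{for all $K$-sparse $\bs v$.}
\]
The measured noise $\Phi\bs n$ is thus independent of $\bs x$ and has covariance $\frac NM\sigma_{\bs n}^2\bs I_M$. The \emph{oracle-assisted} estimate $\widehat{\bs x}$ equals $\Phi_\Omega^\dagger\bs q$ on $\Omega$ and zero elsewhere, where $\Phi_\Omega$ consists of the columns indexed by $\Omega$. We write
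\[
\sigma^2=\frac{K\sigma_{\bs x}^2+N\sigma_{\bs n}^2}{M},\qquad
\bs z=\bs q-\Phi\bs x,\qquad
\mu=M\max_{i,k}\phi_{ik}^2 .
\]
The squared entries of $\Phi$ average to $1/M$, so $\mu\ge1$, with equality when all entries are $\pm1/\sqrt M$.

\subsection{Scalar quantization}
\label{sec:quant}

A quantizer with at most $2^B$ levels is \emph{optimal} if it minimizes $\E\|\bs q-\bs y\|_2^2$. Let $d_B$ be the least mean-squared error of such a quantizer on one standard Gaussian variable. The following classical facts are used in our examples, but not in the proofs of the upper bounds.
\begin{enumerate}
\item[(Q1)] An optimal quantizer $\Q$ for a variable $Y$ satisfies the centroid condition $\E(Y\mid\Q(Y))=\Q(Y)$~\cite{GN}.
\item[(Q2)] We have $d_B\ge2^{-2B}$, and $2^{2B}d_B\to\sqrt3\pi/2$ as $B\to\infty$~\cite{GN}. Numerically, $d_3\approx0.0345$~\cite{Max}.
\item[(Q3)] The optimal quantizer for a centered Gaussian variable is unique up to null sets~\cite{Kie}, and hence is an odd function almost everywhere.
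\end{enumerate}

\section{Analysis of the Oracle-Assisted Error}
\label{sec:analysis}

Since the decoder knows $\Omega$, we take the second moments of the errors given $\Omega$. Define the normalized distortion and the error correlation by
\begin{equation}
\label{eq:defs}
\kappa=\frac{\E\max_i\E\big((q_i-y_i)^2\mid\Omega\big)}{\sigma^22^{-2B}},
\qquad
\mathfrak{S}_*=\E\max_{i\ne j}\big|\E(z_iz_j\mid\Omega)\big|,
\end{equation}
where an empty maximum is zero. Appendix~\ref{apx:main} contains the proof of our main result.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, every $B$-bit scalar quantizer, whether optimal or not and whether deterministic or randomized, satisfies
\begin{equation}
\label{eq:main}
\E\|\bs x-\widehat{\bs x}\|_2^2\le
\frac{2K}{\mathfrak{B}(1-\delta)}\Big(\kappa K\sigma_{\bs x}^2B2^{-2B}+N\sigma_{\bs n}^2B\big(1+\kappa2^{-2B}\big)\Big)
+\frac{K}{1-\delta}\Big(\frac{\mathfrak{B}}{B}-1\Big)\mathfrak{S}_*,
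\end{equation}
provided that $\E\|\bs q\|_2^2<\infty$.
\end{theorem}

The three terms account for quantization, folded noise, and correlation, as they do in (\ref{eq:LB}). The differences between the two bounds trace back to three steps in~\cite[Appendix~A]{LB}.
\begin{enumerate}
\item[\emph{i})] A lemma proved for a fixed support is applied to a covariance averaged over supports. This treats the second moments of the errors as if they did not depend on $\Omega$.
\item[\emph{ii})] The distortion is taken to be at most $\sigma^22^{-2B}$. For a Gaussian input this value is a lower bound, by (Q2).
\item[\emph{iii})] The quantity $\mathfrak{S}$ is identified with $\max_{i\ne j}|\E(z_iz_j)|$. The centroid condition concerns one coordinate at a time and does not supply this identity.
\end{enumerate}
If these three steps are granted as assumptions, then $\kappa\le1$ and $\mathfrak{S}_*=\mathfrak{S}$. Theorem~\ref{thm:main} then gives (\ref{eq:LB}) with its original constants.

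The distortion can also be bounded without such assumptions. If $\mu=1$ and $\bs n$ is Gaussian, each $y_i$ is $\mathcal{N}(0,\sigma^2)$ given $\Omega$. The optimal quantizer then has $\kappa=2^{2B}d_B$, which tends to about $2.72$. The next result covers all the matrices and noise distributions allowed in~\cite{LB}.

\begin{corollary}
\label{cor:opt}
In the model of Section~\ref{sec:model}, an optimal quantizer with $B\ge2$ satisfies
\[
\E\|\bs x-\widehat{\bs x}\|_2^2\le
\frac{2\mu K}{\mathfrak{B}(1-\delta)^2}\Big(15\mu K\sigma_{\bs x}^2B2^{-2B}+2N\sigma_{\bs n}^2B\Big)
+\frac{K}{1-\delta}\Big(\frac{\mathfrak{B}}{B}-1\Big)\mathfrak{S}_* .
\]
\end{corollary}

The tradeoff curves in~\cite{LB} are drawn with the correlation term discarded. For the optimal quantizer that term can account for almost all of the error (Section~\ref{sec:had}). Dithering removes it exactly.

\begin{corollary}
\label{cor:dither}
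Suppose that $\bs n$ is Gaussian and $B\ge2$. There is a $B$-bit scalar quantizer, with a dither independent of $(\bs x,\bs n)$ and known to the decoder, for which (\ref{eq:main}) holds with $\kappa\le15\mu$ and $\mathfrak{S}_*=0$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{apx:cor}.

\section{Counterexamples}
\label{sec:examples}

Every system in this section uses an optimal quantizer and meets all the hypotheses of~\cite[Theorem~1]{LB}.

\subsection{The correlation must be taken given the support}
\label{sec:had}

Let $\Phi$ consist of $M<N$ rows of an $N\times N$ Hadamard matrix, divided by $\sqrt M$, and let $\bs n$ be Gaussian or zero. Given $\Omega$, every $y_i$ is $\mathcal{N}(0,\sigma^2)$. Hence $\Q_B$ is the optimal Gaussian quantizer at scale $\sigma$.

\begin{proposition}
\label{prop:had}
For these systems, $\E(q_iq_j)=\E(z_iz_j)=0$ whenever $i\ne j$. If $\Phi$ has the RIP of order $K$, then $\E\|\bs x-\widehat{\bs x}\|_2^2\ge d_B^2K\sigma_{\bs x}^2$. If $K=1$ and $\bs n=\bs0$, the error equals $d_B\sigma_{\bs x}^2$.
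\end{proposition}

\begin{proof}
Fix $i\ne j$. Given $\Omega$, the law of the Gaussian vector $((\Phi\bs x)_i,(\Phi\bs n)_i,(\Phi\bs x)_j,(\Phi\bs n)_j)$ depends only on $c_\Omega=\sum_{k\in\Omega}\phi_{ik}\phi_{jk}$. Negating its last two entries gives the law with parameter $-c_\Omega$. By (Q3), it also negates $q_j$ and $z_j$. Thus $\E(q_iq_j\mid\Omega)$ and $\E(z_iz_j\mid\Omega)$ are odd functions of $c_\Omega$. Since the rows are orthogonal, half of the $N$ products $\phi_{ik}\phi_{jk}$ equal $1/M$ and half equal $-1/M$. So $c_\Omega$ is symmetrically distributed, which proves the first claim.

By (Q1), $\E(q_iy_i\mid\Omega)=(1-d_B)\sigma^2$. Given $\Omega$, the pair $(\bs x,y_i)$ is centered and jointly Gaussian, so $\E(\bs x\mid y_i,\Omega)$ is linear in $y_i$. It follows that $\E(q_i\bs x\mid\Omega)=(1-d_B)\E(y_i\bs x\mid\Omega)$, and therefore
\[
\E(\bs q\,\bs x_\Omega^T\mid\Omega)=(1-d_B)\sigma_{\bs x}^2\Phi_\Omega .
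\]
Multiplying by $\Phi_\Omega^\dagger$ and taking the trace gives $\E\langle\bs x-\widehat{\bs x},\bs x\rangle=d_BK\sigma_{\bs x}^2$. As $\E\|\bs x\|_2^2=K\sigma_{\bs x}^2$, the Cauchy--Schwarz inequality proves the second claim.

Finally, let $K=1$ and $\bs n=\bs0$. Write the nonzero entry as $x_k=\sigma_{\bs x}g$, and let $\Q$ be the optimal quantizer for the standard Gaussian $g$. By oddness, $q_i=\phi_{ik}\sigma_{\bs x}\Q(g)$ for all $i$. Hence $\widehat x_k=\sigma_{\bs x}\Q(g)$, and the error is $d_B\sigma_{\bs x}^2$.
\end{proof}

Take $K=1$, $\sigma_{\bs x}=1$ and $\bs n=\bs0$, so that $\delta=0$. Since $\mathfrak{S}=0$, inequality (\ref{eq:LB}) reads
\[
d_B\le\frac2M\,2^{-2B}.
\]
By (Q2), this is false for every $B$ and every $M\ge3$. For instance, it fails for
\[
\Phi=\frac1{\sqrt3}\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
\]
Inserting the true value $\kappa=2^{2B}d_B$ does not help, since it gives $d_B\le2d_B/M$. In contrast, $\mathfrak{S}_*=d_B/M$, so the right side of (\ref{eq:main}) equals $(1+1/M)d_B$. Theorem~\ref{thm:main} is therefore asymptotically sharp on this family.

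The failure persists for every sparsity level and every input SNR. Let $N$ run through the powers of two and take $M=N-1$. If $\bs h^T$ is the deleted row, then $\Phi^T\Phi=(N\bs I_N-\bs h\bs h^T)/M$, so the RIP holds with $\delta=(K-1)/M$. Fix $K$, $B$, $\sigma_{\bs x}$ and the noise energy $N\sigma_{\bs n}^2$. The right side of (\ref{eq:LB}) is then $O(1/M)$, while the error is at least $d_B^2K\sigma_{\bs x}^2$.

\subsection{The distortion factor cannot be removed}

Let $\Phi=[\,\bs I_M\ \ \bs I_M\,]$ with $M\ge2$, and take $K=1$, $\sigma_{\bs x}=1$ and $\bs n=\bs0$. Then $\delta=0$. One measurement, determined by $\Omega$, is a standard Gaussian $g$, and the others vanish. Let $b$ and $V$ be the mean and variance of $g-\Q_B(g)$. The shifted map $\Q_B+b$ is also a $B$-bit quantizer, so $V\ge d_B$ and
\[
\E\|\bs x-\widehat{\bs x}\|_2^2=V+b^2\ge2^{-2B}+b^2 .
\]
By (Q1), $\E q_i=0$, which gives $\Q_B(0)=b/(M-1)$. For $i\ne j$, both $\E(q_iq_j\mid\Omega)$ and $\E(z_iz_j\mid\Omega)$ therefore equal $-b^2/(M-1)$ if $i$ or $j$ is the active index, and $b^2/(M-1)^2$ otherwise. Consequently the right side of (\ref{eq:LB}) is at most
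\[
\frac2M\,2^{-2B}+b^2 ,
\]
whether the correlation is defined through $\bs q$ or $\bs z$, and whether or not it is conditioned on $\Omega$. All four readings of (\ref{eq:LB}) fail for $M\ge3$. Letting $M$ grow shows that no absolute constant can replace $\kappa$ in (\ref{eq:main}), and that Corollary~\ref{cor:opt} needs some dependence on $\Phi$ beyond $\delta$.

The value $\kappa=1$ is too small even when $\mu=1$. For $\Phi=(1\ \ 1)$ and the same signal, the correlation term is absent and (\ref{eq:LB}) reads $d_B\le2\cdot2^{-2B}$. By (Q2), this fails at $B=3$ and for all large $B$.

\section{Discussion}
\label{sec:disc}

Although (\ref{eq:LB}) is false, the shape of the tradeoff it suggests survives under dithering. Let $\rho=K\sigma_{\bs x}^2/(N\sigma_{\bs n}^2)$ be the input SNR. With $\mathfrak{B}$, $\delta$ and $\mu$ held fixed, the bound of Corollary~\ref{cor:dither} is proportional to
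\[
B+15\mu(1+\rho)\,B2^{-2B}.
\]
These are the curves of~\cite{LB}, with $1+\rho$ multiplied by $15\mu$. Since $B2^{-2B}$ decreases for $B\ge2$, the minimizing bit-depth is nondecreasing in $\rho$. The bound thus favors many coarse measurements at low SNR and few fine ones at high SNR. This is a statement about an upper bound whose constant we have not optimized. The simulations in~\cite{LB} do not rely on (\ref{eq:LB}), and our counterexamples do not affect them.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $\Phi_\Omega$. The vector $\widehat{\bs x}-\bs x$ is $K$-sparse and $\Phi(\widehat{\bs x}-\bs x)=P\bs z$, so the RIP gives
\[
(1-\delta)\|\bs x-\widehat{\bs x}\|_2^2\le\|P\bs z\|_2^2=\sum_{i,j}P_{ij}z_iz_j .
\]
Since $P$ is positive semidefinite with trace $K$, we have $\sum_{i\ne j}|P_{ij}|\le\sum_{i\ne j}\frac12(P_{ii}+P_{jj})=K(M-1)$. Conditioning on $\Omega$, which fixes $P$, and then averaging gives
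\begin{equation}
\label{eq:key}
(1-\delta)\,\E\|\bs x-\widehat{\bs x}\|_2^2\le\E\sum_iP_{ii}\,\E(z_i^2\mid\Omega)+K(M-1)\mathfrak{S}_* .
\end{equation}
The weights $P_{ii}$ are nonnegative and sum to $K$, and $z_i^2\le2(q_i-y_i)^2+2(\Phi\bs n)_i^2$. Hence the first term on the right is at most $2K\big(\kappa\sigma^22^{-2B}+\frac NM\sigma_{\bs n}^2\big)$. Substituting the value of $\sigma^2$ and $M=\mathfrak{B}/B$ yields (\ref{eq:main}).
\end{proof}

\section{Proofs of Corollaries~\ref{cor:opt} and~\ref{cor:dither}}
\label{apx:cor}

Both corollaries use one randomized quantizer. Feng et al.~\cite{FIKKP} analyze essentially the same construction and obtain the sharp constant as $B\to\infty$. We need an explicit constant for every $B\ge2$, so we give a direct argument.

\begin{lemma}
\label{lem:dither}
Let $s>0$ and $B\ge2$, and let $U$ be uniform on $(0,1)$. There is a quantizer $R_U$ with $2^B$ levels such that $\E R_U(t)=t$ for every real $t$, and
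\[
\E(R_U(g)-g)^2\le15s^22^{-2B}
\]
for every centered Gaussian $g$ that is independent of $U$ and has variance at most $s^2$.
\end{lemma}

\begin{proof}
Let $f$ and $F$ be the density and distribution function of $\mathcal{N}(0,3s^2)$, and put $m=2^B-1$. Let $R_U$ be the right-continuous step function with $R_U(0)=0$ that jumps by $1/(mf(t_k))$ at each threshold
\[
t_k=F^{-1}\big((k-U)/m\big),\qquad k=1,\dots,m .
\]
The points $F(t_k)$ form a uniformly shifted grid of spacing $1/m$. Thus the number $\nu(I)$ of thresholds in an interval $I$ has mean $m\int_If$ and almost surely takes one of two consecutive values. Its standard deviation is therefore at most $1/2$.

Fix $t>0$; the case $t<0$ is symmetric. As $1/f$ increases on $(0,t]$, each set $I_h=\{v\in(0,t]:1/f(v)>h\}$ is an interval, and
\[
R_U(t)=\frac1m\int_0^{1/f(t)}\nu(I_h)\,dh .
\]
By Fubini's theorem, the mean of $R_U(t)$ is $\int_0^tf(v)/f(v)\,dv=t$. By Minkowski's inequality, its standard deviation is at most $1/(2mf(t))$. Hence
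\[
\E(R_U(g)-g)^2\le\frac{6\pi s^2}{4m^2}\,\E e^{g^2/(3s^2)}\le\frac{3\sqrt3\,\pi s^2}{2m^2}\le15s^22^{-2B},
\]
where the last step uses $m\ge\frac34\,2^B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Given $\Omega$, each $(\Phi\bs x)_i$ is a centered Gaussian of variance at most $s^2=\mu K\sigma_{\bs x}^2/M$. Take $R_U$ from Lemma~\ref{lem:dither}, with $U$ independent of $(\bs x,\bs n)$. For each value of $U$, the optimal quantizer does at least as well as rounding each $y_i$ to the nearest level of $R_U$. That level is at least as close to $y_i$ as $R_U((\Phi\bs x)_i)$ is. Since $\bs n$ is centered and independent of $(\bs x,U)$,
\[
\E\|\bs q-\bs y\|_2^2\le\E\|R_U(\Phi\bs x)-\Phi\bs x-\Phi\bs n\|_2^2
\le15\mu K\sigma_{\bs x}^22^{-2B}+N\sigma_{\bs n}^2 .
\]
As $\bs z=(\bs q-\bs y)+\Phi\bs n$, it follows that $\E\|\bs z\|_2^2\le2\big(15\mu K\sigma_{\bs x}^22^{-2B}+2N\sigma_{\bs n}^2\big)$. If $\bs r_i^T$ is the $i$-th row of $\Phi_\Omega$, then the RIP gives
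\[
P_{ii}=\bs r_i^T(\Phi_\Omega^T\Phi_\Omega)^{-1}\bs r_i\le\frac{\mu K}{M(1-\delta)} .
\]
Inserting these two bounds into (\ref{eq:key}) proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dither}]
Given $\Omega$, each $y_i$ is a centered Gaussian of variance at most $s^2=\mu\sigma^2$. Set $q_i=R_{U_i}(y_i)$, with $U_1,\dots,U_M$ independent of each other and of $(\bs x,\bs n)$. Lemma~\ref{lem:dither} gives $\kappa\le15\mu$. Given $(\bs x,\bs n)$, the $z_i$ are independent with means $(\Phi\bs n)_i$. Thus $\E(z_iz_j\mid\Omega)=\E\big((\Phi\bs n)_i(\Phi\bs n)_j\big)=0$ for $i\ne j$, and $\mathfrak{S}_*=0$.
\end{proof}

\end{document}
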